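# Nearly tight bounds on the number of quadratic subproblems for minimization on closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levenberg–Marquardt methods for minimization on a closed set use the set through one operation, the global minimization of a quadratic over it. For objectives with a bounded, Lipschitz continuous Hessian, and with no restriction on the dimension, we determine up to a logarithmic factor how many such subproblems are needed in the worst case to find an ε-stationary point. The order is $\varepsilon^{-2}$ for nonconvex, $\varepsilon^{-8/5}$ for convex and $\varepsilon^{-3/2}$ for strongly convex objectives. The lower bounds hold for all deterministic and randomized methods with no other access to the set, even if they know the objective. The upper bounds come from a rank-one modification of the Levenberg–Marquardt matrix.

*MSC:* 65K05, 90C26, 90C60

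*Keywords:* Closed sets; Levenberg–Marquardt method; Oracle complexity; Lower bounds

## 1. Introduction

Many feasible sets are nonconvex and yet allow suitable quadratic functions to be minimized over them globally. We study how much this ability helps in solving

$$\text{minimize } f(x)\quad\text{s.t. } x\in\Gamma, \tag{1}$$

where $\Gamma\subset\mathbb R^n$ is closed and $f$ is smooth.

Francisco and Bazán [1] extended a method of Birgin et al. [2] from convex sets to arbitrary closed sets. Their trial points solve

$$\text{minimize } \langle\nabla f(y),x-y\rangle+\tfrac12(x-y)^T(B+\lambda A)(x-y)\quad\text{s.t. } x\in\Gamma, \tag{2}$$

where $y$ is the current iterate, $B$ is symmetric, $A$ is positive definite and $\lambda>0$ is a regularization parameter. They prove that accumulation points are stationary. The matrices may change at every iteration, so it is natural to ask how fast the best choice can make such a method.

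Scalar matrices give the projected gradient method, whose accumulation points on closed sets are analyzed in [3]. Methods of this type find an ε-stationary point in $O(\varepsilon^{-2})$ steps; see, e.g., [4]. Cubic regularization [5] needs only $O(\varepsilon^{-3/2})$ steps, also on arbitrary closed sets [6], and intermediate regularization powers are treated in [7]. The order $\varepsilon^{-3/2}$ is also reached when a trust region is added to (2), as in the subproblem of Martínez and Santos [8]. Without constraints, quadratic regularization suffices for this order [9]. On a nonconvex set, however, the solution of (2) can jump from a nearby point to a remote one as $\lambda$ decreases, so regularization need not reproduce a trust region.

The lower bounds of [6,10,11] count evaluations of an unknown objective. Closer to our question are two recent works in which the set is unknown. Grimmer and Liu [12] bound the number of linear minimizations over a strongly convex set. In [13] it is shown that order $\varepsilon^{-2}$ projections may be needed even for a known quadratic objective. Those instances are solved by a single subproblem once arbitrary quadratics are allowed. We know of no earlier lower bound for methods with this freedom.

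Suppose that $\mu I\preceq\nabla^2f\preceq LI$ with $-L\le\mu\le L/2$, that $\nabla^2f$ is $M$-Lipschitz, and that the initial optimality gap is at most $\Delta$. Let $\rho>\max\{0,-\mu\}$ be the unique solution of

$$\rho^4(\rho+\mu)=LM^2\varepsilon^2. \tag{3}$$

We prove that, for small ε and unrestricted dimension, the worst-case number of quadratic subproblems is of order $\Delta\rho/\varepsilon^2$, up to a factor $4+\log_2(L/\rho)$. As $\varepsilon\to0$ this gives three regimes.

| Objective | Number of subproblems, up to that factor |
|---|---|
| nonconvex, $\mu<0$ | $\lvert\mu\rvert\,\Delta\,\varepsilon^{-2}$ |
| convex, $\mu=0$ | $L^{1/5}M^{2/5}\Delta\,\varepsilon^{-8/5}$ |
| strongly convex, $\mu>0$ | $(L/\mu)^{1/4}M^{1/2}\Delta\,\varepsilon^{-3/2}$ |

Thus, for nonconvex objectives, no choice of matrices or acceptance rule based on $f$ and on past subproblems improves the exponent of the projected gradient method. For convex objectives the exponent can be improved, but not to the value $3/2$ that trust regions give. The exponent $8/5$ also occurs in [11], for the different problem of counting gradients of an unconstrained nonconvex function.

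Section 2 defines the class of methods and describes an algorithm, which is analyzed in Section 3. The lower bound is proved in Section 4, and Section 5 contains closing remarks.

**Notation.** We write $g=\nabla f$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms. The compression of a symmetric matrix to a subspace is the operator of its quadratic form restricted to that subspace.

## 2. Preliminaries and model algorithm

We use a quantitative form of the stationarity notion of [1].

**Definition 1.** A point $x\in\Gamma$ is *ε-stationary* if $\langle g(x),\alpha'(0)\rangle\ge-\varepsilon\|\alpha'(0)\|$ for every $C^1$ arc $\alpha:[0,b]\to\Gamma$ with $\alpha(0)=x$.

**Lemma 1.** *If $x$ is a local minimizer of a quadratic $q$ on $\Gamma$ and $\|\nabla q(x)-g(x)\|\le\varepsilon$, then $x$ is ε-stationary.*

**Proof.** Every such arc satisfies $\langle\nabla q(x),\alpha'(0)\rangle\ge0$. □

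In Lemma 1, $-g(x)$ is even within ε of the proximal normal cone [3, Proposition 2.4]. All our upper bounds go through this lemma, so they also hold for that stronger notion. The lower bound is proved for the weaker Definition 1.

**Definition 2.** A *quadratic subproblem method* receives $f$ in full, a point $x^0\in\Gamma$ and the constants of the problem. It learns about $\Gamma$ only through *calls*. In a call it submits a polynomial $q$ of degree at most two and receives a global minimizer of $q$ on $\Gamma$, if one exists. It has no control over which minimizer is returned. Each query, and the final output in $\mathbb R^n$, is a Borel function of the earlier answers and, for a randomized method, of a random seed.

This covers Algorithm 1 of [1], with any nonmonotone memory and any matrices computed from $f$ and earlier answers. Lower bounds for such methods also apply when the solver is allowed to be inexact, since it may still return exact solutions.

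Given $L,M,\Delta>0$ and $\mu\in[-L,L/2]$, we assume:

**A1.** $f\in C^2(\mathbb R^n)$ and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$.

**A2.** $\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|$ for all $x,y$.

**A3.** $f(x^0)-\inf_\Gamma f\le\Delta$.

For a point $x$, put $H=\nabla^2f(x)$ and $m_\lambda(h)=\langle g(x),h\rangle+\frac12h^T(H+\lambda I)h$. Taylor's formula gives, whenever $\|h\|\le\lambda/M$,

$$f(x+h)\le f(x)+m_\lambda(h)-\tfrac\lambda3\|h\|^2,\qquad \|g(x+h)-g(x)-Hh\|\le\tfrac\lambda2\|h\|. \tag{4}$$

The following bounds serve for comparison. Their arguments are standard; cf. [4,15,16].

**Theorem 1.** *Under A1–A3, an ε-stationary point can be found with*

(i) *at most $1+18L\Delta\varepsilon^{-2}$ calls;*

(ii) *at most $1+12M^{1/2}\Delta\varepsilon^{-3/2}$ minimizations of a quadratic over the intersection of $\Gamma$ with a ball;*

(iii) *at most $1+12M^{1/2}\Delta\varepsilon^{-3/2}$ calls, if both $f$ and $\Gamma$ are convex.*

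**Proof.** For (i), minimize $\langle g(x),h\rangle+L\|h\|^2$ subject to $x+h\in\Gamma$. The new point is $3L\|h\|$-stationary, and $f$ decreases by at least $L\|h\|^2/2$.

For (ii), let $\lambda=\sqrt{M\varepsilon}$ and $r=\varepsilon/(2\lambda)$, and minimize $m_\lambda(h)$ subject to $x+h\in\Gamma$ and $\|h\|\le r$. If $\|h\|<r$, then $x+h$ is ε-stationary by (4) and Lemma 1. Otherwise $f$ decreases by at least $\lambda r^2/3=\varepsilon^{3/2}/(12\sqrt M)$.

For (iii), drop the ball and shorten $h$ to length $r$ if it is longer. Convexity preserves feasibility and the inequality $m_\lambda(h)\le0$. □

From now on $\rho$ is given by (3). Monotonicity of the left side of (3) yields

$$\rho\le\max\{0,-\mu\}+L\,(M\varepsilon/L^2)^{2/5}. \tag{5}$$

We assume $M\varepsilon\le L^2$, so that $\rho\le2L$, and set

$$\beta=\frac{L\varepsilon^2}{3\rho^2}=\frac{(\rho+\mu)\rho^2}{3M^2}.$$

At an iterate $x^k$, write $g=g(x^k)$, $H=\nabla^2f(x^k)$ and $m=m_\rho$. For $t\in[0,1]$, let $x^k+h_t$ solve (2) with $y=x^k$ and

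$$B=0,\qquad A=H+\rho I+\frac{gg^T}{\beta},\qquad \lambda=\frac1{1+t}.$$

A solution exists because $A$ is positive definite. Expanding the square shows that $h_t$ also minimizes

$$\Phi_t(h)=m(h)+\frac\beta2\Big(t+\frac{\langle g,h\rangle}{\beta}\Big)^2\quad\text{s.t. } x^k+h\in\Gamma .$$

One call therefore provides $h_t$ and the numbers

$$E(t)=\Phi_t(h_t),\qquad \theta_t=t+\langle g,h_t\rangle/\beta .$$

The rank-one term keeps the step short, but it also distorts the model. The algorithm removes the distortion by making $\theta_t$ small, with the bracketing rule familiar from line searches [17, Section 3.5].

**Algorithm 1.** Given $x^0\in\Gamma$ and $\mu,L,M,\varepsilon$, set $k\leftarrow0$.

**Step 1.** Compute $h_1$. If $E(1)\le0$, set $t=1$ and go to Step 5.

**Step 2.** Compute $h_0$ and set $(t,t')=(0,1)$.

**Step 3.** While $|\theta_t|>\rho/(4L)$, compute $h_s$ for $s=(t+t')/2$ and update as follows. If $E(s)>E(t)$, set $t'\leftarrow s$. Otherwise choose $u\in\{t,t'\}$ with $\theta_s(u-s)\le0$ and set $(t,t')\leftarrow(s,u)$.

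**Step 4.** If $\|h_t\|\le\varepsilon/(3\rho)$, stop and output $x^k+h_t$.

**Step 5.** Set $x^{k+1}=x^k+h_t$ and $k\leftarrow k+1$, and return to Step 1.

## 3. Complexity analysis

**Theorem 2.** *Assume A1–A3 and $M\varepsilon\le L^2$. On any closed set, Algorithm 1 outputs an ε-stationary point after at most*

$$\Big(1+\frac{54\Delta\rho}{\varepsilon^2}\Big)\Big(4+\log_2\frac L\rho\Big)$$

*calls.*

The proof rests on three lemmas.

**Lemma 2.** *If $E(t)\le0$, then $\|h_t\|\le\rho/M$ and $f(x^k)-f(x^k+h_t)\ge\rho\|h_t\|^2/3$. If also $t=1$, the decrease is at least $\varepsilon^2/(54\rho)$.*

**Proof.** Since $\langle g,h_t\rangle=\beta(\theta_t-t)$, the inequality $E(t)\le0$ gives

$$0\le(\rho+\mu)\|h_t\|^2\le\beta(2t-2\theta_t-\theta_t^2)\le3\beta. \tag{6}$$

Hence $\|h_t\|\le\rho/M$. As $m(h_t)\le E(t)\le0$, the first decrease follows from (4).

For $t=1$, (6) gives $\theta_1\le\sqrt3-1<3/4$, so $\langle g,h_1\rangle\le-\beta/4$. Using $m(h_1)\le0$, $2\rho/(9L)\le1$ and $H+\rho I\preceq3LI$, we obtain

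$$m(h_1)\le\frac{2\rho}{9L}m(h_1)\le-\frac{\rho\beta}{18L}+\frac\rho3\|h_1\|^2 .$$

By (4), the decrease is at least $\rho\beta/(18L)=\varepsilon^2/(54\rho)$. □

**Lemma 3.** *Step 3 ends after at most $\lceil\log_2(2L/\rho)\rceil$ calls, with $E(t)\le0$.*

**Proof.** Initially $E(0)\le\Phi_0(0)=0<E(1)$, and $\theta_0\le0$ by (6). Thus

$$E(t)\le\min\{0,E(t')\},\qquad \theta_t(t'-t)\le0,$$

and both updates preserve these inequalities. Moreover,

$$E(t)\le E(t')\le\Phi_{t'}(h_t)=E(t)+\beta\theta_t(t'-t)+\tfrac\beta2(t'-t)^2 .$$

Hence $|\theta_t|\le|t'-t|/2$, which equals $2^{-j-1}$ after $j$ calls. □

**Lemma 4.** *If $E(t)\le0$ and $|\theta_t|\le\rho/(4L)$, then $x^k+h_t$ is $3\rho\|h_t\|$-stationary.*

**Proof.** Write $h=h_t$ and $\theta=\theta_t$, and note that $|\theta|\le1/2$. We have $\nabla\Phi_t(h)=(1+\theta)g+(H+\rho I)h$. By Lemma 2, (4) and $\|H\|\le L$,

$$\Big\|g(x^k+h)-\frac{\nabla\Phi_t(h)}{1+\theta}\Big\|\le\frac\rho2\|h\|+\frac{\|(\theta H-\rho I)h\|}{1+\theta}\le3\rho\|h\|.$$

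Apply Lemma 1 to $\Phi_t/(1+\theta)$. □

**Proof of Theorem 2.** The output is ε-stationary by Lemmas 3 and 4. By Lemma 2, an iteration that does not stop decreases $f$ by at least $\varepsilon^2/(54\rho)$ if it goes directly from Step 1 to Step 5, and by at least $\varepsilon^2/(27\rho)$ otherwise. Each iteration uses at most $2+\lceil\log_2(2L/\rho)\rceil\le4+\log_2(L/\rho)$ calls. □

## 4. Lower bound: sets that hide their stationary point

We now state the main result.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $-L\le\mu\le L/2$ and $M\varepsilon\le cL^2$, and let $T$ be an integer with $1\le T\le c\Delta\rho/\varepsilon^2$.*

(i) *For some $n=O(T^4)$ there is $f\in C^\infty(\mathbb R^n)$ satisfying A1 and A2 such that every deterministic method with fewer than $T$ calls fails to output an ε-stationary point, for some compact $\Gamma$ satisfying A3 with $x^0=0$ and some valid answers.*

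(ii) *For every $\omega\in(0,1)$ there are a dimension $n$, such a function $f$, a random compact $\Gamma$ satisfying A3 with $x^0=0$, and a rule for answering calls, such that every randomized method with fewer than $T$ calls outputs an ε-stationary point with probability at most $\omega$.*

*In both cases the global minimizer is the only ε-stationary point.*

The set contains a descending path with $T$ segments, each pointing in new directions. Along directions that a method has not yet seen, its quadratic acts essentially as a linear function of squared lengths. We place the squared lengths of a segment between two other configurations, at both of which $f$ is larger. A linear function is no larger at one of the two, so a call can be answered by a decoy that says nothing about later segments.

### 4.1. The objective function and the feasible set

Fix a convex $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,0]$, $\psi(1)=1$ and $\psi''=0$ on $[1,\infty)$. Let $K\ge1$ bound $|\psi'|$, $|\psi''|$ and $|\psi'''|$, and take $c=\min\{(56K)^{-5/2},(32000K^2)^{-1}\}$.

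If $\mu<-L/(56K)$, we replace $\mu$ by $-L/(56K)$. This strengthens A1 and divides $\rho$ by at most $112K$. By (5), we may therefore assume

$$\rho\le\frac{L}{28K},\qquad T\le\frac{\Delta\rho}{283K\varepsilon^2}.$$

Define

$$a=\Big(\frac{100K\varepsilon}{\rho}\Big)^2,\qquad S=\frac{La}{2(\rho+\mu)}=\frac12\Big(\frac{100K\rho}{M}\Big)^2,$$

where the last equality is (3), and put $r=\sqrt{2a}$, $R=\sqrt{3S}$ and $\gamma=2\varepsilon r$. Then $a\le2S$ and $\gamma T\le\Delta$. Let

$$\varphi(s_1,s_2)=\frac\mu2s_1+\frac L2s_2+\rho S\,\psi\Big(\frac{s_1-a}{S}\Big).$$

The variable is $x=(v,y_1,\dots,y_T)$, with $v\in\mathbb R$ and *blocks* $y_j=(y_j',y_j'')\in\mathbb R^N\times\mathbb R^N$. We call the $2T$ copies of $\mathbb R^N$ *cells* and regard them as subspaces of $\mathbb R^n$, where $n=1+2TN$. The component of $x$ in cell $\ell$ is $x_\ell$, and $J_k$ is the set of cells of blocks $k+1,\dots,T$. The objective is

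$$f(x)=Gv+\frac L2v^2+\sum_{j=1}^T\varphi(\|y_j'\|^2,\|y_j''\|^2).$$

We take $G$ so large that, on $\mathcal B=\{x:|v|\le2,\ \|x_\ell\|\le R\text{ for all }\ell\}$,

$$\frac{\partial f}{\partial v}\ge2\varepsilon+\max_j\|\nabla_{y_j}f\|,\qquad f<-\gamma T\ \text{ if } v=-1,\qquad f>4\varepsilon RT\ \text{ if } v=1. \tag{7}$$

Since $f$ depends on the cells only through their norms, $G$ can be chosen independently of $N$.

**Lemma 5.** *The function $f$ satisfies A1 and A2.*

**Proof.** The Hessian is block diagonal, and the only nonquadratic terms have the form $\pi(y)=\rho S\psi((\|y\|^2-a)/S)$. We have

$$\nabla^2\pi(y)=2\rho\psi' I+\frac{4\rho}{S}\psi''yy^T,\qquad \|D^3\pi(y)\|\le\frac{12\rho}{S}|\psi''|\|y\|+\frac{8\rho}{S^2}|\psi'''|\|y\|^3 .$$

The factors $\psi''$ and $\psi'''$ vanish unless $\|y\|^2\le a+S\le3S$. Hence $0\preceq\nabla^2\pi\preceq14K\rho I\preceq(L/2)I$, and $\|D^3\pi\|\le36\sqrt3K\rho/\sqrt S=0.36\sqrt6\,M<M$. □

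**Lemma 6.** *The point $(a,a)$ lies on the segment joining*

$$b^+=(a+S,\ a/2)\quad\text{and}\quad b^-=(a/2,\ a+a^2/(4S)).$$

*Both points $b=b^\pm$ have entries in $[a/2,R^2]$ and satisfy*

$$\varphi(b)-\varphi(a,a)\ge2\varepsilon\sqrt{b_1+b_2}+4\gamma. \tag{8}$$

**Proof.** We have $b^--(a,a)=-\frac{a}{2S}(b^+-(a,a))$, and the bounds on the entries follow from $a\le2S$. From $(a,a)$ to $b^+$, the linear part of $\varphi$ changes by $\mu S/2-La/4=-\rho S/2$. Therefore

$$\varphi(b^+)-\varphi(a,a)=\rho S/2,\qquad \varphi(b^-)-\varphi(a,a)=\rho a/4 .$$

Note that $\varepsilon\le\rho\sqrt a/100$. For $b^+$, both $b_1+b_2$ and $r^2$ are at most $4S$, so the right side of (8) is at most $20\varepsilon\sqrt S\le\rho S/2$. For $b^-$ we have $b_1+b_2\le r^2$, so it is at most $10\varepsilon r\le\rho a/4$. □

The feasible set depends on data to be chosen later:

- vectors $e_j=(e_j',e_j'')$ with $\|e_j'\|^2=\|e_j''\|^2=a$, for $1\le j\le T$;
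- subspaces $V_{k,\ell}$ of cell $\ell$, for $0\le k<T$ and $\ell\in J_k$.

Put $\mathcal B_k=\{x\in\mathcal B: v\le2-k/T,\ y_j=e_j\text{ for }j\le k\}$ and

$$F_k(x)=f(x)+\gamma k-2\varepsilon\sum_{j>k}\|y_j\|.$$

The *path pieces*, for $0\le k<T$, and the *decoy pieces*, for $0\le k\le T$, are

$$P_k=\{x\in\mathcal B_k:\ y_{k+1}=\tau e_{k+1}\text{ with }\tau\in[0,1],\ \ y_j=0\text{ for }j>k+1,\ \ f(x)\ge-\gamma(k+\tau)\},$$

$$D_k=\{x\in\mathcal B_k:\ x_\ell\in V_{k,\ell}\text{ for }\ell\in J_k,\ \ F_k(x)\ge0\}.$$

With $P_T=\emptyset$, let $\Gamma_k=\bigcup_{i\le k}(P_i\cup D_i)$ and $\Gamma=\Gamma_T$. These sets are compact and contain $0$. Observe that $\Gamma_k$ depends only on $e_1,\dots,e_{k+1}$ and on the $V_{i,\ell}$ with $i\le k$.

By (7), exactly one point $x^*\in D_T$ has $f(x^*)=-\gamma T$. It minimizes $f$ on $\Gamma$. Since $f(0)=0$, A3 holds.

**Lemma 7.** *For any data, $x^*$ is the only ε-stationary point.*

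**Proof.** Let $x\ne x^*$ belong to one of the pieces. By (7), $v>-1$. If the inequality on $f$ that defines the piece is strict, decreasing $v$ gives a feasible arc of unit speed along which $f$ has derivative at most $-2\varepsilon$.

Suppose that equality holds. Then $|v|<1$ by (7). If the piece is $D_k$ and $y_j\ne0$ for some $j>k$, move $y_j$ towards $0$ at unit speed. In all remaining cases, $x$ lies in some $P_i$ with $\tau<1$ and $f(x)=-\gamma(i+\tau)$. We then increase $\tau$ at rate $1/r$, which again moves one block at unit speed.

In both cases the lower bound imposed on $f$ decreases at rate $2\varepsilon$. Choose $v$ by the implicit function theorem so that equality persists. By (7), $|v'|\le1$. The resulting feasible arc satisfies $\|\alpha'(0)\|\le\sqrt2$ and $\langle g(x),\alpha'(0)\rangle=-2\varepsilon<-\varepsilon\|\alpha'(0)\|$. □

The next lemma supplies the decoys.

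**Lemma 8.** *Let $k<t$ and $x\in P_t\cup D_t$, and let $\lambda_\ell$, $\ell\in J_k$, be real numbers. There are numbers $\sigma_\ell\in[0,R^2]$, $\ell\in J_k$, such that:*

(a) *$\sigma_\ell\ge a/2$ for $\ell\in J_k\setminus J_t$, and $\sigma_\ell=\|x_\ell\|^2$ for $\ell\in J_t$;*

(b) *$\sum_{\ell\in J_k}\lambda_\ell\sigma_\ell\le\sum_{\ell\in J_k}\lambda_\ell\|x_\ell\|^2$;*

(c) *if $\hat x$ agrees with $x$ in $v$ and in blocks $1,\dots,k$, and $\|\hat x_\ell\|^2=\sigma_\ell$ for $\ell\in J_k$, then $F_k(\hat x)\ge\gamma$.*

**Proof.** Each block $j$ with $k<j\le t$ has squared cell norms $(a,a)$. Replace them by whichever of $b^+,b^-$ does not increase the linear function with coefficients $\lambda_\ell$, and keep the other norms. This gives (a) and (b).

We have $F_t(x)\ge-2\gamma$. This is clear on $D_t$, and on $P_t$ it follows from $2\varepsilon\|\tau e_{t+1}\|=\gamma\tau$. By (8),

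$$F_k(\hat x)\ge F_t(x)-\gamma(t-k)+4\gamma(t-k)\ge\gamma. \qquad\square$$

### 4.2. Deterministic methods

We choose the data while the method runs, following the resisting oracle principle of Nemirovski and Yudin [14].

**Proof of Theorem 3(i).** Let $N=T(T+1)(T+2)+1$. We may assume that the method makes exactly $T-1$ calls, with queries

$$q_k(x)=\langle c_k,x\rangle+\tfrac12x^TB_kx,\qquad B_k=B_k^T,\qquad 0\le k\le T-2 .$$

We keep a list of unit vectors, which initially contains only the direction of the $v$-axis. Once $q_0,\dots,q_k$ are known, call a vector $u$ *admissible* if $\langle c_i,u\rangle=0$ and $u^TB_iz=0$ for all $i\le k$ and all $z$ currently in the list. The admissible vectors form a subspace that only shrinks with time.

On receiving $q_k$, perform round $k$:

1. For each $\ell\in J_k$ in turn, append a vector $w_{k,\ell}$ that minimizes $u^TB_ku$ among the admissible unit vectors of cell $\ell$. Set $V_{k,\ell}=\operatorname{span}\{w_{k,\ell}\}$.
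2. For each of the two cells of block $k+1$ in turn, append an admissible unit vector of that cell. These two vectors, multiplied by $\sqrt a$, form $e_{k+1}$.
3. Return a minimizer of $q_k$ on $\Gamma_k$, which is now determined.

After the output, perform round $T-1$ with $q_{T-1}=0$, choosing the sign of $e_T$ so that it differs from the last block of the output. The list never has more than $T^2+3T+1$ members. Admissibility therefore imposes at most $T(T^2+3T+2)<N$ linear equations, and all the choices are possible.

The output is not $x^*$. By Lemma 7, it remains only to check that the answer to $q_k$ minimizes $q_k$ on all of $\Gamma$.

Let $x\in P_t\cup D_t$ with $t>k$, and write

$$x=\bar x+\sum_{\ell\in J_k}\xi_\ell u_\ell,\qquad \bar x=(v,e_1,\dots,e_k,0,\dots,0).$$

Here $\bar x$ lies in the span of the vectors listed before round $k$, and $u_\ell$ is a vector of cell $\ell$ that was listed after $w_{k,\ell}$. Put $\lambda_\ell=w_{k,\ell}^TB_kw_{k,\ell}$. Since $u_\ell$ was already admissible when $w_{k,\ell}$ was chosen, $u_\ell^TB_ku_\ell\ge\lambda_\ell$. Admissibility also removes all linear and mixed terms involving the $u_\ell$. Thus

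$$q_k(x)\ge q_k(\bar x)+\tfrac12\sum_{\ell\in J_k}\lambda_\ell\xi_\ell^2 .$$

Take $\sigma_\ell$ from Lemma 8 and let $\hat x=\bar x+\sum_\ell\sqrt{\sigma_\ell}\,w_{k,\ell}$. Then $\hat x\in D_k\subset\Gamma_k$, and

$$q_k(\hat x)=q_k(\bar x)+\tfrac12\sum_{\ell\in J_k}\lambda_\ell\sigma_\ell\le q_k(x).$$

Hence $\min_\Gamma q_k=\min_{\Gamma_k}q_k$. □

### 4.3. Randomized methods

The data must now be drawn in advance. As in [10], we use random directions. A query can be arbitrarily ill-conditioned, however, so we need an estimate that does not depend on the norm of its matrix.

**Lemma 9.** *Let $p,d\ge1$ be integers and $\eta,\omega\in(0,1)$. The following holds for all sufficiently large $D$, depending only on these four numbers.*

*Let $V_\ell$, $\ell\in I$, be at most $p$ mutually orthogonal $D$-dimensional subspaces of a Euclidean space, and let $Y$ be a subspace with $\dim Y\le pd+2$. Let $W\succeq0$ and $\nu\ge0$, and suppose that the compression of $W$ to each $V_\ell$ has at least $D-p$ eigenvalues that are $\ge\nu$. If $X_\ell\subset V_\ell$ are independent, uniformly random $d$-dimensional subspaces, then with probability at least $1-\omega$,*

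$$(u+y)^TW(u+y)\ge(1-\eta)\nu\|u\|^2\quad\text{for all }u\in\textstyle\bigoplus_{\ell\in I}X_\ell,\ y\in Y .$$

**Proof.** We may assume $\nu=1$. Generate each $X_\ell$ by $d$ independent centered Gaussian vectors of $V_\ell$ whose covariance is $1/D$ times the identity of $V_\ell$. Call all these vectors $\xi_1,\dots,\xi_m$, where $m\le pd$.

The covariance of $W^{1/2}\xi_i$ dominates $\Pi_i/D$ for some orthogonal projector $\Pi_i$ of rank $D-p$. Hence $(W^{1/2}\xi_i)_i$ has the law of $(z_i+z_i')_i$, where all $2m$ vectors are independent centered Gaussians and $z_i$ has covariance $\Pi_i/D$.

Let $\Theta$ be the orthogonal projector whose kernel is $W^{1/2}Y+\operatorname{span}\{z_1',\dots,z_m'\}$. This kernel has dimension at most $2pd+2$, and $\Theta$ is independent of the $z_i$. For $s\in\mathbb R^m$ and $y\in Y$,

$$\Big\|\sum_is_i(z_i+z_i')+W^{1/2}y\Big\|\ge\Big\|\sum_is_i\Theta z_i\Big\|.$$

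Given $\Theta$, each number $z_i^T\Theta z_j$ has variance at most $2/D$. Its mean is $0$ if $i\ne j$, and lies in $[1-(2pd+p+2)/D,\,1]$ if $i=j$. By Chebyshev's inequality, the Gram matrix of the $\Theta z_i$ tends to the identity in probability, at a rate depending only on $p$ and $d$. So does the Gram matrix of the $\xi_i$.

For large $D$, each of the inequalities

$$\Big\|W^{1/2}\Big(\sum_is_i\xi_i+y\Big)\Big\|^2\ge(1-\tfrac\eta2)\|s\|^2,\qquad \Big\|\sum_is_i\xi_i\Big\|^2\le(1+\tfrac\eta2)\|s\|^2$$

therefore holds for all $s$ and $y$ with probability at least $1-\omega/2$. Together they give the claim. □

**Lemma 10.** *Let $0\le k<T$, $d\ge1$ and $\omega\in(0,1)$. There is $D>d$, independent of $N$, with the following property. Fix a quadratic $q$, the vectors $e_1,\dots,e_k$, and subspaces $V_{k,\ell}$, $\ell\in J_k$, of dimension $D$. Let $X_\ell\subset V_{k,\ell}$ be independent, uniformly random $d$-dimensional subspaces. With probability at least $1-\omega$, for any choice of the remaining data, every $x\in\bigcup_{t>k}(P_t\cup D_t)$ with $x_\ell\in X_\ell$ for all $\ell\in J_k$ satisfies $q(x)\ge\min_{D_k}q$.*

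**Proof.** *Reduction to finitely many cases.* Let $p=2T$. Choose $0<\delta_0\le\min\{1/(2T),\sqrt{a/2}\}$ so small that, within $\mathcal B$, changing $v$ and each cell by at most $2\delta_0$ changes $F_k$ by at most $\gamma$. This choice does not depend on $N$. Put $\delta_i=(2p)^{-i}\delta_0$ and $\eta=\delta_p^2/(2pR^2)$.

For a point $x$ as in the statement, one of the $p+1$ intervals $(\delta_{i+1},\delta_i]$, $0\le i\le p$, contains none of the norms $\|x_\ell\|$, $\ell\in J_k$. Let $\delta$ be its right endpoint and $I=\{\ell\in J_k:\|x_\ell\|>\delta\}$. Note that $J_k\setminus J_t\subset I$. Let $v_0$ be an integer multiple of $\delta_{p+1}$ nearest to $v$.

The number of possible triples $(\delta,I,v_0)$ is finite and independent of $D$ and $N$. By the union bound, it suffices to treat one fixed triple with an arbitrarily small failure probability.

Let $\bar x=(v_0,e_1,\dots,e_k,0,\dots,0)$, and let $U$ be the sum of the $v$-axis and the spaces $V_{k,\ell}$, $\ell\in J_k$. For a point $x$ with this triple, write $u=x-\bar x=u_I+u_0$, where $u_I$ is the part in the cells of $I$. Then

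$$\|u_0\|^2\le(p+1)\frac{\delta^2}{4p^2}\le\frac{\delta^2}2,\qquad \eta\|u_I\|^2\le\frac{\delta^2}2. \tag{9}$$

*A lower bound on $q(x)$.* For $\ell\in I$, let $\lambda_\ell$ be the $(p+1)$st smallest eigenvalue of the compression of $\nabla^2q$ to $V_{k,\ell}$. Put $\lambda_\ell=0$ for the other cells, and define on $U$

$$\tilde q(z)=q(\bar x+z)-\tfrac12\sum_{\ell\in I}\lambda_\ell\|z_\ell\|^2 .$$

Let $z^*$ minimize $\tilde q$ on $\{z\in U:\|z\|\le\delta\}$. The optimality conditions for a quadratic on a ball [18] give $\nu\ge0$ with $\nabla\tilde q(z^*)=-\nu z^*$, $\nu(\delta-\|z^*\|)=0$ and $W:=\nabla^2\tilde q+\nu\,\mathrm{Id}\succeq0$. Consequently

$$\tilde q(u)=\tilde q(z^*)+\tfrac12(u-z^*)^TW(u-z^*)+\tfrac\nu2(\delta^2-\|u\|^2).$$

Neither $W$ nor $z^*$ depends on the $X_\ell$. Condition on the $X_\ell$ with $\ell\notin I$, and let $Y$ be spanned by them, the $v$-axis and $z^*$. The choice of $\lambda_\ell$ ensures the eigenvalue hypothesis of Lemma 9. That lemma and (9) show that, with probability as close to one as we wish, all points $x$ with this triple satisfy

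$$\tilde q(u)-\tilde q(z^*)\ge\tfrac\nu2\big(\delta^2-\|u_0\|^2-\eta\|u_I\|^2\big)\ge0. \tag{10}$$

*Construction of the decoy.* For each $\ell\in I$ in turn, choose a unit vector $w_\ell$ in the span of the $p+1$ lowest eigenvectors of the compression above. Require it to be orthogonal to $z^*$ and to $\nabla^2\tilde q\,w$ for each previously chosen $w$. These are at most $p$ linear conditions, so the choice is possible, and $w_\ell^T\nabla^2\tilde q\,w_\ell\le0$.

Take $\sigma_\ell$ from Lemma 8. By part (a), $\sigma_\ell\ge\delta^2$ for $\ell\in I$, so we may define

$$z=z^*+\sum_{\ell\in I}\big(\sigma_\ell-\|z_\ell^*\|^2\big)^{1/2}w_\ell .$$

Then $\tilde q(z)\le\tilde q(z^*)$, and $\|z_\ell\|^2=\sigma_\ell$ for $\ell\in I$. By (10) and Lemma 8(b),

$$q(\bar x+z)\le\tilde q(u)+\tfrac12\sum_{\ell\in I}\lambda_\ell\|x_\ell\|^2=q(x).$$

Finally, let $\hat x$ be $x$ with $x_\ell$ replaced by $z_\ell$ for $\ell\in I$. Lemma 8(c) gives $F_k(\hat x)\ge\gamma$. The point $\bar x+z$ differs from $\hat x$ by at most $2\delta$ in $v$ and in each cell. Its cells have norm at most $R$, and its first coordinate lies in $[-2,2-k/T]$ because $-1<v\le2-t/T$ and $2\delta\le1/T$. Hence $F_k(\bar x+z)\ge0$ and $\bar x+z\in D_k$. □

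**Proof of Theorem 3(ii).** Set $d_T=2$. For $k=T-1,\dots,0$, let $d_k$ be the number $D$ given by Lemma 10 for $d=d_{k+1}$ and failure probability $\omega/T$. Take $N=d_0$.

Independently in each cell, draw subspaces

$$\mathbb R^N=V_{0,\ell}\supset V_{1,\ell}\supset\dots\supset V_{T,\ell},\qquad \dim V_{k,\ell}=d_k,$$

each uniformly distributed in the preceding one. For each cell $\ell$ of block $j$, draw the corresponding half of $e_j$ independently and uniformly from the sphere of radius $\sqrt a$ in $V_{j,\ell}$.

To answer a query, take the smallest $i$ for which $\Gamma_i$ contains a minimizer over $\Gamma$, and return the lexicographically first such minimizer in $\Gamma_i$.

Let $\mathcal F_k$ be the σ-field generated by the seed of the method, the $V_{i,\ell}$ with $i\le k$, and $e_1,\dots,e_k$. Consider a fictitious run in which $q_k$, $0\le k\le T-2$, is answered by the same rule with $\Gamma_k$ in place of $\Gamma$. By induction, $q_k$ is $\mathcal F_k$-measurable in this run, and the output is $\mathcal F_{T-1}$-measurable. Since the law of $e_T$ given $\mathcal F_{T-1}$ has no atoms, this output equals $x^*$ with probability zero.

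Every $x\in P_t\cup D_t$ with $t>k$ has $x_\ell\in V_{k+1,\ell}$ for all $\ell\in J_k$. Lemma 10, applied conditionally on $\mathcal F_k$ with $X_\ell=V_{k+1,\ell}$, therefore gives $\min_\Gamma q_k=\min_{\Gamma_k}q_k$ with probability at least $1-\omega/T$. When this holds, the true and fictitious answers to $q_k$ agree. The two runs thus coincide with probability at least $1-\omega$, and Lemma 7 completes the proof. □

## 5. Conclusions

Under A1–A3, for small ε and unrestricted dimension, Theorems 2 and 3 determine the number of quadratic subproblems needed on closed sets up to the factor $4+\log_2(L/\rho)$. For fixed $\mu<0$ this factor stays bounded as $\varepsilon\to0$, so the order $\varepsilon^{-2}$ is exact. For $\mu\ge0$ we do not know whether a logarithmic factor is necessary.

Comparison with Theorem 1(ii) shows that, when $\mu\le0$, the subproblem of [1] is strictly weaker than a trust-region subproblem, whatever matrices are used. For convex objectives, Theorem 1(iii) shows that the loss from $3/2$ to $8/5$ is caused by the passage from convex to closed feasible sets.

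The hard instances depend on ε, and their dimension, diameter and gradient norm are unrestricted. The dimension is polynomial in $T$ for deterministic methods, while our randomized construction uses a much larger one. The lower bound does not apply to methods designed for a known set such as a Stiefel manifold. We have not settled the case of a nonconvex objective on a convex set.
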